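# Low-Intervention Mediators for General Recommendation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Porat, Goren, Rosenberg and Tennenholtz asked for recommendation mediators that yield high user welfare in equilibrium and have low *intervention cost*: at every strategy profile, users should do almost as well as under nearest-content matching. They obtained one for pure equilibria on the uniform segment.

We study the question for arbitrary user populations and arbitrary costs in $[0,1]$. There are $n$ traffic-maximizing providers with a common compact strategy set, on which costs are continuous. The mediator knows the market and may treat providers differently, but it makes no payments and must serve every user. We prove that:

- Intervention cost $O(\log^3 n/n)$ always suffices to make the exact social optimum the unique Nash equilibrium, pure or mixed. Some markets require $\Omega(1/n)$.
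- Intervention cost $O(1/\log n)$ always suffices to make a nearly optimal profile the unique coarse correlated equilibrium, so that all no-regret play converges to it in time average.
- The second rate is tight. In some markets, intervention cost below a small constant times $1/\log n$ leaves a coarse correlated equilibrium with constant welfare loss.

## 1 Introduction

A recommendation system decides which content is seen, and therefore also which content is produced. Consider $n$ bloggers and $n$ topics. Two thirds of the readers care only about the first topic, and the rest are divided evenly among the others. If every reader is shown the best available blog, it is an equilibrium for all bloggers to write about the first topic. A third of the readers then find nothing of interest, although the bloggers could have satisfied everyone.

The system could assign topics and hide every blogger who disobeys. This repairs the equilibrium, but it can harm almost all readers if the bloggers behave differently than predicted.

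### 1.1 High welfare with low intervention

Ben-Porat et al. (2019) measure this risk by the *intervention cost*, the largest loss a mediator causes users at any strategy profile. For users uniform on $[0,1]$ and $n\ge3$, their mediator LIME makes the optimum the unique pure equilibrium, up to renaming, at intervention cost about $2/n$. For other distributions on the segment, their mediator GLIME implements a quantile profile, which need not be optimal, and its intervention cost does not vanish.

This leaves open whether high welfare and low intervention are compatible in general, or only in special geometries. It also leaves open what happens when providers randomize or learn.

### 1.2 Our results

We assume no geometry, only the normalization and regularity conditions of Section 2. Our mediators have full information and are not neutral, meaning that they use the players' names. Section 5.1 shows that the latter is unavoidable.

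| Market | Solution concept | Equilibrium social cost | Intervention cost achieved | Necessary in some market |
|---|---|---|---|---|
| Uniform segment (LIME) | pure Nash | $\mathrm{OPT}$ | about $2/n$ | |
| Any (Section 3) | pure and mixed Nash | $\mathrm{OPT}$ | $O(\log^3 n/n)$ | $\Omega(1/n)$ |
| Any (Section 4) | coarse correlated | $\mathrm{OPT}+o(1)$ | $O(1/\log n)$ | $\Omega(1/\log n)$ |

The bounds depend on $n$ alone, and not on the dimension, the number of contents or the user distribution. The two goals are thus asymptotically compatible in every market. However, intervention cost $\varepsilon$ is reached with $\tilde O(1/\varepsilon)$ providers under Nash play, while a guarantee for all no-regret play can require $2^{\Omega(1/\varepsilon)}$ providers. The results are asymptotic, and we do not optimize constants. Proofs appear in the appendix.

### 1.3 Related work

The closest work is Ben-Porat et al. (2019), from which we take the model and the intervention cost. Ben-Porat and Tennenholtz (2018) obtain stability and fairness in general markets, without a guarantee on user welfare. Blum et al. (2008) study no-regret play in unmediated Hotelling games.

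Yao et al. (2023a) bound the price of anarchy of top-$K$ recommendation over coarse correlated equilibria by $1+O(1/\log K)$. Their bound requires noisy user choice and providers who are rewarded for engagement. For providers who maximize exposure with $K=1$, as here, they show that the price of anarchy is unbounded. Yao et al. (2023b) improve welfare by redesigning the providers' rewards. Our only instrument is the routing of users.

Monderer and Tennenholtz (2004) implement outcomes by promising payments, and Zhang et al. (2023) use payments to steer no-regret learners. These payments may be large away from the target, whereas intervention cost limits the mediator at every profile. Our reservations and lottery are payment-free analogues of their compensation for others' deviations and their small bonus for obedience.

Sanctioning only the first deviator is in the spirit of Abreu and Matsushima (1992). We also use the greedy analysis of Nemhauser, Wolsey and Fisher (1978). The duality step in our main lower bound, including the use of a product distribution, follows Hart and Schmeidler (1989).

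## 2 Mathematical Formulation

A game consists of the following.

1. A *market*: a probability space $(\mathcal T,\mu)$ of users, a compact metric space $X$ of locations (contents), and a cost $d:X\times\mathcal T\to[0,1]$, continuous in the location and measurable in the user. The set $X$ may be finite, and $d$ need not be a distance.
2. Players $[n]$, with $n\ge2$. Each chooses a location $s_i\in X$.
3. A mediator, which is a measurable map $\mathcal M$ from $X^n\times\mathcal T$ to distributions over $[n]$.
4. Payoffs $\pi_i(\mathbf s)=\int\mathcal M(\mathbf s,t)_i\,d\mu(t)$, which sum to one.

**Equilibrium.** Under a distribution $\sigma$ over profiles, the *regret* of player $i$ is
$$\sup_{x\in X}\ \mathbb E_{\mathbf s\sim\sigma}[\pi_i(x,\mathbf s_{-i})-\pi_i(\mathbf s)].$$
A *coarse correlated equilibrium* (CCE) is a distribution under which no regret is positive. A *Nash equilibrium* is a CCE that is a product distribution. Repeated play against a fixed mediator is *no-regret* if all regrets under its empirical distribution are asymptotically nonpositive.

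### 2.1 Social cost and intervention cost

The social cost is
$$\mathrm{SC}(\mathcal M,\mathbf s)=\int\sum_i\mathcal M(\mathbf s,t)_i\,d(s_i,t)\,d\mu(t).$$
For a finite set or tuple $A$ of locations, let $d(A,t)=\min_{x\in A}d(x,t)$, with $d(\emptyset,t)=1$. Let $C(A)=\int d(A,t)\,d\mu$ and $\mathrm{OPT}=\min_{\mathbf s\in X^n}C(\mathbf s)$.

**Definition 1** (Ben-Porat et al. 2019). The intervention cost of $\mathcal M$ is
$$\mathcal I_n(\mathcal M)=\sup_{\mathbf s}\{\mathrm{SC}(\mathcal M,\mathbf s)-C(\mathbf s)\}.$$

The *excess* of a routing of users at $\mathbf s$ is its social cost minus $C(\mathbf s)$. The *gain* of locations $Y$ over locations $A$ on a set $U$ of users is
$$\Delta_U(Y\mid A)=\int_U\big(d(A,t)-d(Y,t)\big)^+\,d\mu .$$
It is nonincreasing in $A$, nondecreasing in $U$ and subadditive in $Y$. We omit $U$ when it contains all users, so $\Delta(Y\mid A)=C(A)-C(A\cup Y)$.

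### 2.2 No intervention mediator

The mediator NIME sends each user to a cheapest player and breaks ties uniformly. We regard a uniformly random tie-breaking order of the players as part of each user. A user then ranks the players strictly at every profile, and we call the top one his *favorite*. Let $\nu_i(\mathbf s)$ be the mass of users whose favorite is $i$.

Fix an optimal profile $\mathbf o$ with
$$0<\nu_1(\mathbf o)\le\dots\le\nu_n(\mathbf o).$$
One exists, because players with no users can be moved onto a player who has some without raising the cost.

Let $V_j$ be the set of users whose favorite at $\mathbf o$ is $j$. Put $W_k=V_1\cup\dots\cup V_k$, and let $W_k$ contain all users for $k\ge n$. Then $\mu(W_k)\le k/n$, and $\mu(V_j)\le2/n$ for $j\le n/2$.

**Claim 1.** For every $x\in X$, $\Delta(x\mid\mathbf o)\le1/n$.

### 2.3 Bans and reservations

Our mediators declare some players ineligible for some users, and send each user to his highest-ranked eligible player. They use two kinds of restriction.

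A *ban* of a set $Z$ makes its members ineligible for all users.

A *reservation* is specified by a set $B$ of players and prescribed locations $\mathbf q_B$. At a profile $\mathbf s$, let
$$D=\{j\in B:s_j\ne q_j\},\qquad\tilde{\mathbf s}=(\mathbf q_B,\mathbf s_{-B}).$$
A user is an *orphan* if his favorite at $\tilde{\mathbf s}$ belongs to $D$. Members of $D$ are eligible only for orphans.

**Lemma 1.** A reservation has excess at most $\Delta(\mathbf s_D\mid\tilde{\mathbf s})$. The members of $D$ together receive at most $\sum_{j\in D}\nu_j(\tilde{\mathbf s})$, and each $j\in B\setminus D$ receives at least $\nu_j(\tilde{\mathbf s})$. The two payoff bounds remain true if some players outside $B\setminus D$ are also banned.

## 3 Relay Intervention Mediator (RIME)

A mediator with a small budget can sanction only a few players at once. The natural choice is the first player who is away from her optimal location. But she may be the only one serving many users well, and then banning her is expensive.

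RIME therefore uses an auxiliary profile $\mathbf p$, near which every player is dispensable, and a path from $\mathbf p$ to $\mathbf o$. Far from the path it pushes the players toward $\mathbf p$. Near the path it also pushes them toward $\mathbf o$, one at a time.

Set
$$L=\lceil10\ln n\rceil,\qquad r=40L,\qquad\delta=10^4L^3/n,\qquad m=\lfloor n/2\rfloor .$$
If $\delta\ge1$, let RIME be the mediator DICT of Ben-Porat et al. It bans every player $j$ with $s_j\ne o_j$, and routes uniformly if this would ban everyone. Playing $o_j$ is then strictly dominant, and the intervention cost is at most $1\le\delta$. From here on assume $\delta<1$, so $n>10^4$.

Players $j\le m$ are *light*, and the others are *heavy*. Choose $y_1,y_2,\dots$ greedily, with
$$y_i\in\arg\max_y\ \Delta_{W_{20ir}}(y\mid y_1,\dots,y_{i-1}).$$
The *post* of a light player $j$ is $p_j=y_{\lceil j/r\rceil}$. The post of a heavy player is $p_j=o_j$. The path consists of the profiles
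$$\mathbf p^k=(p_1,\dots,p_k,o_{k+1},\dots,o_n),\qquad0\le k\le n .$$
We call player $j$ *away* if $s_j\ne o_j$.

**Algorithm 1: RIME at a profile $\mathbf s$.**

1. If $\mathbf s=\mathbf o$, route as NIME and stop.
2. Let $a$ be the first player not at her post, with $a=n+1$ if there is none. Let $b$ be the last player who is away. Let $D$ be the set of heavy players who are away.
3. Start with $Z=\emptyset$. Add $a$ if $a\le b$. Add $b$ if at most $3L$ players with index greater than $a$ are away.
4. Use the first of the following routings whose excess is at most $\delta$, skipping (i) and (ii) if $|D|>30L$. The reservation is for the heavy players at their locations in $\mathbf o$.
   - (i) The reservation together with the ban of $Z$.
   - (ii) The reservation alone.
   - (iii) The ban of $Z$ alone.
   - (iv) NIME.
5. With probability $1/n$, send the user instead to a uniformly random player outside $Z\cup D$.

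We say that the reservation is *enforced* under (i) or (ii), and that the ban is *enforced* under (i) or (iii). When the ban is enforced, members of $Z$ earn zero. At every $\mathbf s\ne\mathbf o$,
$$\pi_j(\mathbf s)\ge(1-1/n)\,\nu_j(\mathbf s)+n^{-2}\qquad\text{for all }j\notin Z\cup D.\tag{1}$$

**Example 1.** Suppose $p_j\ne o_j$ for all light $j$, and let $3L+1<k<m$. At $\mathbf p^k$ we have $Z=\{k\}$, so player $k$ is pushed to $o_k$. If player 1 now leaves her post, then $Z=\{1\}$. She is pushed back, and no other light player is restricted.

### 3.1 Nash equilibrium

We first identify profiles at which the restrictions are affordable. A profile is *close* if it differs from some $\mathbf p^k$ in at most $30L$ coordinates. It is *slack* if deleting any $30L+2$ or fewer players raises $C$ by at most $\delta$.

**Lemma 2.** Let $k\le m$, and let $A$ contain $p_j$ for all $j\le k$ with fewer than $r$ exceptions. Then $\Delta_{W_{5k}}(x\mid A)\le40r/n$ for every $x$.

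**Lemma 3.** Let $\mathbf s\ne\mathbf o$. If $\mathbf s$ is close, the reservation is enforced. If $\mathbf s$ is close and $D=\emptyset$, or if $\mathbf s$ is slack, the ban is enforced.

Near the path, the reservation holds the heavy players in place.

**Lemma 4.** Consider a Nash equilibrium whose expected Hamming distance from some $\mathbf p^k$ is at most $10L$. Almost surely, no heavy player is away.

When play is far from the path and many early players are off their posts, some player with a low payoff is free to move anywhere. No location can then offer her much traffic in expectation. The next lemma turns this into a high-probability bound for every player. It needs independence but no geometry.

**Lemma 5.** Let $s_1,\dots,s_n$ be independent. Suppose some player $f$ satisfies $\mathbb E\,\nu_f(y,\mathbf s_{-f})\le5/n$ for all $y$. Then, for every player $i$ and location $x$,
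$$\Pr\big[\nu_i(x,\mathbf s_{-i})>60L^2/n\big]\le(n+1)e^{-L}.$$

Together, these lemmas show that the ban is almost always affordable in equilibrium.

**Lemma 6.** In a Nash equilibrium, suppose $i$ is the first player who leaves her post with positive probability. For every $x$, with probability at least $1-n^{-6}$, either $(x,\mathbf s_{-i})=\mathbf o$ or the ban is enforced at $(x,\mathbf s_{-i})$.

**Theorem 1.** In every market and for every $n\ge2$, the profile $\mathbf o$ is the unique Nash equilibrium, pure or mixed, under RIME. Moreover, $\mathrm{SC}(\mathrm{RIME},\mathbf o)=\mathrm{OPT}$ and $\mathcal I_n(\mathrm{RIME})=O(\log^3n/n)$, with an absolute constant.

### 3.2 Intervention cost

Steps 4 and 5 give $\mathcal I_n(\mathrm{RIME})\le\delta+1/n$. This is optimal up to the logarithmic factor, even if uniqueness is not required.

**Proposition 1.** For every $n\ge2$ there is a finite market in which any mediator with an optimal profile as a pure equilibrium has intervention cost at least $\frac{2}{9(n+2)}$.

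## 4 Block Intervention Mediator (BIME)

Learning can correlate the players' locations, so Lemma 5 is unavailable. Reservations, however, remain effective under correlation. We find a group of players for whom a reservation is affordable at *every* profile. Once this group is in place, the others can be banned cheaply, block by block.

Fix an integer $1\le G<n$, and let $\theta=(1+\frac12+\dots+\frac1G)^{-1}$. For $k\le G$ choose
$$q_k\in\arg\max_y\Delta(y\mid q_1,\dots,q_{k-1}),$$
and let $\gamma_k$ be the maximum value. Put $q_j=o_j$ for $j>G$. Since $\sum_k\gamma_k\le1$, there is $g\le G$ with
$$g\gamma_g\le\theta.\tag{2}$$

Partition the players into consecutive blocks $B_1,\dots,B_J$. The first is $B_1=[g]$. A block that starts after player $k$ has size $\max\{1,\lfloor\theta\min(k,G)\rfloor\}$, except that the last block may be shorter.

**Algorithm 2: BIME at a profile $\mathbf s$.**

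1. Find the first block containing a player with $s_j\ne q_j$. Let $D$ be the set of such players in that block, with $D=\emptyset$ if $\mathbf s=\mathbf q$.
2. If that block is $B_1$, apply the reservation for $B_1$ at $\mathbf q_{B_1}$. Otherwise ban $D$.
3. With probability $1/n$, send the user instead to a uniformly random player outside $D$.

### 4.1 Coarse correlated equilibrium

**Theorem 2.** In every market and for all $1\le G<n$, the profile $\mathbf q$ is the unique CCE under BIME, and
$$\mathcal I_n(\mathrm{BIME})\le\theta+\frac1n,\qquad\mathrm{SC}(\mathrm{BIME},\mathbf q)\le\mathrm{OPT}+\frac{G+1}{n}.$$
If every regret under $\sigma$ is at most $\varepsilon\ge0$, then $\Pr_\sigma[\mathbf s\ne\mathbf q]\le n(1+n^2)^J\varepsilon$, where $J=O((\ln G+n/G)/\theta)$.

Under any no-regret play, the fraction of rounds in which $\mathbf q$ is played therefore tends to one.

For large $n$, taking $G=\lceil\sqrt n\rceil$ gives intervention cost at most $2/\ln n+1/n$ and equilibrium loss $O(n^{-1/2})$. Taking $G=\lceil n/\ln n\rceil$ makes both quantities $O(1/\log n)$ and gives $J=O(\log^2n)$.

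### 4.2 Intervention cost

The slow rate is inherent in the problem.

**Theorem 3.** There is an absolute constant $c>0$ with the following property. For all sufficiently large $n$, there is a market with finitely many locations in which every mediator with $\mathcal I_n(\mathcal M)\le c/\log_2n$ has a CCE of expected social cost at least $\mathrm{OPT}+c$.

In this market the contents form a tree of increasingly specialized topics, with about $\log_2n$ levels. Correlated players can change level together, whereas a fixed deviation is effective at only a few levels. Adjacent levels differ in cost by order $1/\log n$, so a mediator with a much smaller budget can redirect only a few users.

## 5 Extensions

### 5.1 Neutral mediators

A mediator is *neutral* if permuting the players' locations permutes their payoffs accordingly. LIME is neutral. Once mixed equilibria are counted, neutrality is incompatible with our welfare guarantees at any intervention cost.

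**Proposition 2.** For every $n\ge2$ there is a finite market with $\mathrm{OPT}=0$ in which every neutral mediator has a Nash equilibrium of expected social cost at least $1/4$.

### 5.2 Markets with a small optimal cost

When $\mathrm{OPT}$ is small, one can afford a reservation for all players.

**Proposition 3.** For every market and every $\varepsilon\in(0,1)$, there is a mediator with intervention cost at most $\mathrm{OPT}+\varepsilon$ that agrees with NIME at $\mathbf o$ and has $\mathbf o$ as its unique CCE.

On the segment, $\mathrm{OPT}\le\frac1{2n}$ for every user distribution. Giving up neutrality thus extends the $O(1/n)$ guarantee of LIME to all distributions on the segment and to all CCEs.

## 6 Discussion

In the worst case over markets, the intervention needed for high welfare depends sharply on whether the providers' choices can be correlated. Several questions remain.

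- Can the logarithmic factor in Theorem 1 be removed?
- What is the right rate for correlated equilibria, which lie between our two solution concepts?
- Theorem 3 limits guarantees that cover all no-regret play against a fixed mediator. Can particular learning algorithms, or mediators that use the history of play, do better?
- With $G=\lceil n/\ln n\rceil$, the factor multiplying the regret in Theorem 2 is quasi-polynomial in $n$. Can it be made polynomial?

## References

- Abreu, D., and Matsushima, H. 1992. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica* 60.
- Ben-Porat, O., Goren, G., Rosenberg, I., and Tennenholtz, M. 2019. From recommendation systems to facility location games. *AAAI*. arXiv:1809.02931.
- Ben-Porat, O., and Tennenholtz, M. 2018. A game-theoretic approach to recommendation systems with strategic content providers. *NeurIPS*.
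- Blum, A., Hajiaghayi, M., Ligett, K., and Roth, A. 2008. Regret minimization and the price of total anarchy. *STOC*.
- Hart, S., and Schmeidler, D. 1989. Existence of correlated equilibria. *Mathematics of Operations Research* 14.
- Monderer, D., and Tennenholtz, M. 2004. k-Implementation. *Journal of Artificial Intelligence Research* 21.
- Nash, J. 1951. Non-cooperative games. *Annals of Mathematics* 54.
- Nemhauser, G., Wolsey, L., and Fisher, M. 1978. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14.
- Yao, F., Li, C., Nekipelov, D., Wang, H., and Xu, H. 2023a. How bad is top-K recommendation under competing content creators? *ICML*. arXiv:2302.01971.
- Yao, F., et al. 2023b. Rethinking incentives in recommender systems: are monotone rewards always beneficial? *NeurIPS*.
- Zhang, B. H., Farina, G., et al. 2023. Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

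## A Omitted proofs from Section 2

**Proof of Claim 1.** Removing $o_1$ affects only users in $V_1$. By optimality,
$$C(\mathbf o)\le C(x,\mathbf o_{-1})\le C(\mathbf o\cup\{x\})+\mu(V_1),$$
and $\mu(V_1)\le1/n$. ∎

**Proof of Lemma 1.** An orphan goes to his favorite at $\mathbf s$ and loses nothing. For any other user $t$, all eligible players are at their locations in $\tilde{\mathbf s}$, so he goes to his favorite at $\tilde{\mathbf s}$. Every location of $\mathbf s$ appears in $\tilde{\mathbf s}$ or in $\mathbf s_D$. His loss is therefore at most $(d(\tilde{\mathbf s},t)-d(\mathbf s_D,t))^+$.

Members of $D$ receive only orphans, whose mass is $\sum_{j\in D}\nu_j(\tilde{\mathbf s})$. A player $j\in B\setminus D$ receives everyone whose favorite at $\tilde{\mathbf s}$ is $j$. Banning players outside $B\setminus D$ affects neither statement. ∎

## B Omitted proofs from Section 3

Let $N$ be a sum of independent indicators. We use the Chernoff bounds
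$$\mathbb EN\le M\ \Rightarrow\ \Pr[N\ge3M]\le e^{-M},\qquad\mathbb EN\ge8M\ \Rightarrow\ \Pr[N\le4M]\le e^{-M},$$
and the bound $\Pr[N=0]\le e^{-\mathbb EN}$. Conditioning on the first success also gives $\Pr[N\ge2]\le\Pr[N\ge1]^2$.

For a product distribution, write $\rho_j=\Pr[\mathbf s_{-j}\ne\mathbf o_{-j}]$. Suppose an event $F$ has probability at most $e^{-L}$ and implies that at least two players other than $j$ are away. Then
$$\Pr[F]\le\min\{e^{-L},\rho_j^2\}\le n^{-5}\rho_j.\tag{3}$$

**Proof of Lemma 2.** Let $z=\lfloor k/r\rfloor$. If $z=0$, then $\mu(W_{5k})\le5r/n$ and we are done.

Otherwise $A$ contains $y_1,\dots,y_z$, since each is the post of $r$ players among the first $k$. There are at least $z/2$ indices $i$ with $z/2<i\le z$, and each satisfies
$$W_{5k}\subseteq W_{20ir}\subseteq W_{20zr}.$$
By telescoping, the greedy gains at these steps sum to at most $\mu(W_{20zr})\le20zr/n$. One of them is therefore at most $40r/n$. By the greedy choice and monotonicity, that gain is at least $\Delta_{W_{5k}}(x\mid A)$. ∎

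**Proof of Lemma 3.** Let $A$ consist of the locations in $\mathbf p^k$ of all players except fewer than $r$ light ones, and let $|Y|\le r$. We claim that
$$\Delta(Y\mid A)\le43r^2/n\le\delta.\tag{4}$$
We may assume $k\le m$, since $\mathbf p^k=\mathbf p^m$ for larger $k$. On $W_k$ the gain is at most $40r^2/n$ by Lemma 2. The sets $V_j$ of the omitted players have total mass at most $2r/n$. Every remaining user lies in some $V_j$ with $o_j\in A$, so these users contribute at most $\Delta(Y\mid\mathbf o)\le r/n$ by Claim 1. This proves (4).

Suppose $\mathbf s$ is close to $\mathbf p^k$. Then $|D|\le30L$, and $\tilde{\mathbf s}$ differs from $\mathbf p^k$ in at most $30L$ coordinates, all light. By Lemma 1 and (4), routing (ii) has excess at most $\delta$. Hence (i) or (ii) is used.

Suppose also that $D=\emptyset$. A heavy member of $Z$ always belongs to $D$, so $Z$ consists of light players. Let $A$ be the locations of the players outside $Z$ who agree with $\mathbf p^k$, and let $Y$ be the locations of the others. Routing (i) has excess at most $C(A)-C(A\cup Y)$, which is at most $\delta$ by (4).

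Finally, suppose $\mathbf s$ is slack. If $|D|\le30L$, routing (i) is no worse than deleting $Z\cup D$, so it is used. Otherwise (i) and (ii) are skipped, and (iii) is used. ∎

**Proof of Lemma 4.** For a heavy player $j$, let $F_j$ be the event that $\mathbf s_{-j}$ differs from every $\mathbf p^k_{-j}$ in at least $30L$ coordinates. By the Chernoff bound, $\Pr[F_j]\le e^{-L}$. Since $\mathbf p^0=\mathbf o$, inequality (3) applies. Outside $F_j$, the profile is close whatever $j$ plays.

Let $u_j$ be her equilibrium payoff, and let $v_j=(1-1/n)\,\mathbb E\,\nu_j(\tilde{\mathbf s})$. If she plays $o_j$, she is outside $Z\cup D$. Lemmas 1 and 3, together with Steps 1 and 5, give
$$u_j\ge v_j-\Pr[F_j]+\frac{\rho_j}{n^2}+(1-\rho_j)\frac{\nu_j(\mathbf o)}n>v_j+\Pr[F_j].\tag{5}$$
The strict inequality uses (3) and $\nu_j(\mathbf o)>0$.

On the other hand, at every profile,
$$\sum_{j\in D}\pi_j(\mathbf s)\le\sum_{j\in D}\big((1-1/n)\nu_j(\tilde{\mathbf s})+\mathbf 1_{F_j}\big).$$
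Indeed, if $F_j$ occurs for some $j\in D$, the right side is at least one. Otherwise either $D=\emptyset$ or Lemmas 1 and 3 apply.

Now take expectations. Almost every location played by $j$ earns $u_j$. The event $j\in D$ is independent of $\tilde{\mathbf s}$ and of $F_j$. Hence
$$\sum_{j>m}\Pr[j\in D]\,u_j\le\sum_{j>m}\Pr[j\in D]\,\big(v_j+\Pr[F_j]\big).$$
By (5), every $\Pr[j\in D]$ is zero. ∎

**Proof of Lemma 5.**

*Step 1: with $\beta=20/n$, we have $\mathbb E\,\nu_j(y,\mathbf s_{-j})\le\beta$ for all $j$ and $y$.*

This holds by assumption for $j=f$. For $j\ne f$, let $\nu'_j$ be the share of $j$ at $\mathbf s$ after $f$ is deleted. Let $f$ play an independent copy of the strategy of $j$. The two players then have equal expected shares, and together they receive at least $\nu'_j$. Thus $\mathbb E\,\nu'_j\le10/n$.

It now suffices to show that
$$\nu_j(y,\mathbf s_{-j})\le2\nu_f(y,\mathbf s_{-f})+\nu'_j .$$
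Fix a user and average over his tie-breaking order. If a player outside $\{j,f\}$ is strictly cheaper than $y$, he contributes nothing to the left side. Otherwise suppose $z$ such players tie with $y$, so he contributes at most $1/(z+1)$. If $s_j$ is strictly cheaper than $y$, he contributes one to $\nu'_j$. If not, he contributes at least $1/(z+2)$ to $\nu_f(y,\mathbf s_{-f})$. In both cases the inequality holds.

*Step 2: conditioning on the absence of competitors.*

Fix $i$ and $x$. For a measurable set $U$ of pairs $(j,y)$ with $j\ne i$, let
$$\lambda(U)=\sum_{j\ne i}\Pr[(j,s_j)\in U].$$
Call $U$ *vacant* if it contains no pair $(j,s_j)$. We claim that, if vacancy has positive probability,
$$\mathbb E[\nu_i(x,\mathbf s_{-i})\mid U\text{ vacant}]\le\beta\,(2+\lambda(U)).\tag{6}$$

Draw $\mathbf s$, and independently redraw each $s_j$ with $(j,s_j)\in U$ from its law conditioned on avoiding $U$. The result $\mathbf s'$ has the conditional law in (6).

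Consider a user whose favorite at $(x,\mathbf s'_{-i})$ is $i$. If his favorite at $\mathbf s$ is neither $i$ nor a redrawn player, then he prefers $i$ at $x$ to that favorite. In this case his favorite at $(x,\mathbf s_{-i})$ is also $i$. Therefore
$$\nu_i(x,\mathbf s'_{-i})\le\nu_i(x,\mathbf s_{-i})+\nu_i(\mathbf s)+\sum_{j\ne i}\mathbf 1[(j,s_j)\in U]\,\nu_j(\mathbf s).$$
Step 1 and independence give (6).

*Step 3: moments.*

For a user $t$, including his tie-breaking order, let $U_t$ be the set of pairs $(j,y)$, $j\ne i$, that he prefers to $(i,x)$. His favorite at $(x,\mathbf s_{-i})$ is $i$ exactly when $U_t$ is vacant.

Users with $\lambda(U_t)>L$ contribute at most $e^{-L}$ to the expected share of $i$. By Markov's inequality, their contribution exceeds $1/n$ with probability at most $ne^{-L}$.

Let $\xi$ be the contribution of the remaining users. For $0\le z<L$, write $\xi^z$ as an integral over $z$ such users. The union of their sets $U_t$ has $\lambda\le zL$, so (6) gives
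$$\mathbb E\,\xi^{z+1}\le\beta(2+zL)\,\mathbb E\,\xi^z\le\beta L^2\,\mathbb E\,\xi^z .$$
Hence $\mathbb E\,\xi^L\le(\beta L^2)^L$, and $\Pr[\xi>e\beta L^2]\le e^{-L}$. Since $e\beta L^2+1/n\le60L^2/n$, the lemma follows. ∎

**Proof of Lemma 6.** Let $k_0=\lceil n/5\rceil$ and $\alpha_k=\sum_{j\le k}\Pr[s_j\ne p_j]$.

*Case 1: $\alpha_{k_0}\le L$.* Except with probability $e^{-L}$, at most $3L$ of the first $k_0$ players are off their posts at $(x,\mathbf s_{-i})$. After at most $30L+2$ deletions, fewer than $r$ of these posts are missing. Since $W_{5k_0}$ contains all users, Lemma 2 bounds the gain from restoring the deleted players by $40r^2/n\le\delta$. The profile is slack, and Lemma 3 applies.

In the remaining cases, let $k\le k_0$ be the first index with $\alpha_k>L$, so that $\alpha_k\le L+1$. Put $\omega=\sum_{j>k}\Pr[s_j\ne o_j]$.

*Case 2: $\omega\le8L+1$.* The expected distance from $\mathbf p^k$ is at most $10L$. By Lemma 4 no heavy player is away, and so $i$ is light. Except with probability $e^{-L}$, the profile $(x,\mathbf s_{-i})$ is close and has $D=\emptyset$. Lemma 3 applies.

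*Case 3: $\omega>8L+1$.* At least $n/4$ players have index in $(k_0,m]$, so one of them, $f$, has equilibrium payoff at most $4/n$. Except with probability $2e^{-L}$, both of the following hold:

- One of the first $k$ players is off her post.
- More than $3L$ players after $k$, other than $f$, are away.

In that event $Z=\{a\}$ with $a\le k<f$, whatever $f$ plays. By (1) and the equilibrium condition,
$$(1-1/n)\big(\mathbb E\,\nu_f(y,\mathbf s_{-f})-2e^{-L}\big)\le4/n\qquad\text{for all }y .$$
So the hypothesis of Lemma 5 holds.

Apply that lemma to $(i,x)$, and also to each player $j$ after conditioning on $s_j$. Except with probability $(n+1)^2e^{-L}\le n^{-6}$, the shares $\nu_i(x,\mathbf s_{-i})$ and $\nu_1(\mathbf s),\dots,\nu_n(\mathbf s)$ are all at most $60L^2/n$.

For $j\ne i$ we have $\nu_j(x,\mathbf s_{-i})\le\nu_j(\mathbf s)+\nu_i(\mathbf s)$, so every share at $(x,\mathbf s_{-i})$ is at most $120L^2/n$. Deleting players raises $C$ by at most their total share. Since $(30L+2)\cdot120L^2/n\le\delta$, the profile is slack, and Lemma 3 applies. ∎

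## C Proof of Theorem 1

The case $\delta\ge1$ was handled in Section 3, and the cost statements follow directly from Algorithm 1.

*Step 1: $\mathbf o$ is an equilibrium.* A unilateral deviation produces a close profile. A light deviator is $b$ and belongs to $Z$, so she earns zero by Lemma 3. A heavy deviator $j$ earns at most $(1-1/n)\nu_j(\mathbf o)$ by Lemmas 1 and 3.

Now fix any Nash equilibrium.

*Step 2: there is $i\le n+1$ such that all players before $i$ are at their posts almost surely, and $\sum_{j>i}\Pr[s_j\ne o_j]\le L$.*

If everyone is at her post almost surely, take $i=n+1$. Otherwise let $i$ be as in Lemma 6. She has a best response $x\ne p_i$. Let $Q$ be the probability that no player after $i$ is away.

Suppose some player after $i$ is away. If $i$ plays $x$, then $a=i<b$, so $i\in Z$. If she plays $p_i$, then $a,b>i$ and $i\notin Z\cup D$. By Lemma 6 and (1),
$$(1-Q)\,n^{-2}\le\mathbb E\,\pi_i(p_i,\mathbf s_{-i})\le\mathbb E\,\pi_i(x,\mathbf s_{-i})\le Q+n^{-6}.$$
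Hence $Q\ge1/(3n^2)$. By independence,
$$\sum_{j>i}\Pr[s_j\ne o_j]\le\ln(1/Q)\le L .$$

*Step 3: no player is away.*

By Step 2, the expected distance from $\mathbf p^{i-1}$ is at most $L+1$. By Lemma 4, no heavy player is away.

Suppose some light player is away with positive probability, and let $j$ be the last one. She has a best response $y\ne o_j$, and if $j<i$ we take $y=p_j$. Let $F$ be the event that at least $3L$ players after $i$, other than $j$, are away. By Step 2, the Chernoff bound and (3), $\Pr[F]\le n^{-5}\rho_j$.

Outside $F$, the profile $(y,\mathbf s_{-j})$ almost surely has $a\ge i$ and $b=j$, and at most $3L$ players after $a$ are away. Thus $j\in Z$. The profile is also close and has $D=\emptyset$, so the ban is enforced. Playing $y$ therefore earns at most $n^{-5}\rho_j$.

If $j$ plays $o_j$, then either the profile is $\mathbf o$ or $b<j$. In the latter case $j\notin Z\cup D$, because every member of $Z$ has index at most $b$. She earns at least
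$$(1-\rho_j)\nu_j(\mathbf o)+\rho_jn^{-2}>n^{-5}\rho_j .$$
This contradicts the choice of $y$. ∎

## D Proof of Theorem 2

*Costs.* The profile $\mathbf q$ contains $o_j$ for all $j>G$, so $C(\mathbf q)\le\mathrm{OPT}+\mu(W_G)\le\mathrm{OPT}+G/n$. The lottery in Step 3 adds at most $1/n$ at any profile.

The greedy gains are nonincreasing and sum to at most one. Hence
$$\Delta(x\mid q_1,\dots,q_k)\le\gamma_k\le1/k\qquad\text{for all }x\text{ and }k\le G.$$
By Lemma 1 and (2), the reservation has excess at most $g\gamma_g\le\theta$.

Now consider a ban in a block starting after player $k$. All earlier players are at $\mathbf q$. With $k'=\min(k,G)\ge g$, the excess is at most
$$|D|\,\gamma_{k'}\le\max\{1,\theta k'\}\cdot\min\{\theta,1/k'\}=\theta .$$
Every block other than the first and last has size at least $\theta\min(k,G)/2$, which gives the bound on $J$.

*Incentives.* Define
$$\Phi_\ell(\mathbf s)=\sum_{j\in B_\ell}\big(\pi_j(q_j,\mathbf s_{-j})-\pi_j(\mathbf s)\big).$$
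Always $\Phi_\ell\ge-1$, and $\Phi_\ell=0$ if all of $B_\ell$ is at $\mathbf q$. We claim that $\Phi_\ell\ge n^{-2}$ if $B_\ell$ is the first block not at $\mathbf q$.

For $\ell>1$, members of $D$ earn zero, and each would earn at least $n^{-2}$ by moving to her prescribed location.

For $\ell=1$, Lemma 1 shows that the members of $D$ together earn at most $(1-1/n)\sum_{j\in D}\nu_j(\tilde{\mathbf s})$. If $j\in D$ moves to $q_j$, then $\tilde{\mathbf s}$ does not change. Either the reservation still applies, or the new profile is $\tilde{\mathbf s}$ and $j$ is unrestricted. In both cases she earns at least $(1-1/n)\nu_j(\tilde{\mathbf s})+n^{-2}$. Summing over $D$ proves the claim.

Applied to unilateral deviations, the claim shows that $\mathbf q$ is an equilibrium.

Finally, suppose all regrets are at most $\varepsilon$. Let $\phi_\ell$ be the probability that someone in $B_1\cup\dots\cup B_\ell$ is not at $\mathbf q$, with $\phi_0=0$. Then
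$$n^{-2}(\phi_\ell-\phi_{\ell-1})-\phi_{\ell-1}\le\mathbb E\,\Phi_\ell\le n\varepsilon .$$
Equivalently, $\phi_\ell+n\varepsilon\le(1+n^2)(\phi_{\ell-1}+n\varepsilon)$. Thus $\phi_J\le n(1+n^2)^J\varepsilon$, and $\varepsilon=0$ gives uniqueness. ∎

## E Proof of Theorem 3

Let $h=\lfloor\log_2n\rfloor-1$, so that $n/4<2^h\le n/2$. Put $w=36$ and $K=2^{h-w}$, with $n$ large enough that $h\ge w$. We prove the theorem with $c=2^{-43}$.

*Step 1: the market.* Users are uniform on $[0,1)$. The locations are intervals of two kinds:

- *Broad* locations are the dyadic intervals of length $2^{-\ell}$, for depths $0\le\ell\le h$.
- *Niches* are the $8n$ intervals $[\frac{i}{8n},\frac{i+1}{8n})$.

Set
$$d(I,t)=\begin{cases}1&t\notin I,\\[2pt]1-\dfrac{\ell+1}{2(h+1)}&t\in I,\ I\text{ broad of depth }\ell,\\[6pt]0&t\in I,\ I\text{ a niche.}\end{cases}$$

Let $N(\mathbf s)$ be the number of players at broad locations. Users outside the occupied niches have cost at least $1/2$, so
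$$C(\mathbf s)\ge\frac7{16}+\frac{N(\mathbf s)}{16n}.$$
On the other hand, $o(n)$ players can occupy all intervals of depth $h-\lfloor\sqrt h\rfloor$, while the rest occupy distinct niches. This gives $\mathrm{OPT}\le7/16+o(1)$. Since $K/(16n)>2^{-42}$, it suffices to find a CCE with $\mathbb EN\ge K$.

Fix a mediator with $\mathcal I_n(\mathcal M)\le c/\log_2n$. Call a user *misrouted* if he is not sent to a cheapest player. Distinct costs differ by at least $1/(2(h+1))$, so at every profile the misrouted mass is at most $\eta=2^{-41}$.

*Step 2: duality.* The CCE conditions and $\mathbb EN\ge K$ are finitely many linear inequalities in $\sigma$. By the minimax theorem, they can be satisfied together if each nonnegative combination of them can be satisfied. By continuity, strictly positive combinations suffice.

It is therefore enough to prove the following. For all weights $\lambda_j>0$ and mixed strategies $\tau_j$, there is a distribution $\sigma$ with $\mathbb E_\sigma N\ge K$ and
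$$R(\sigma):=\sum_j\lambda_j\,\mathbb E_\sigma[\pi_j(\tau_j,\mathbf s_{-j})-\pi_j(\mathbf s)]\le0 .$$

The product of the $\tau_j$ has $R=0$. It settles the case $\sum_j\tau_j(\text{broad})\ge K$, so assume this sum is less than $K$. Relabel the players so that $\lambda_1\ge\dots\ge\lambda_n$, and put $\Lambda=\lambda_1+\dots+\lambda_K$. Then
$$\sum_j\lambda_j\,\tau_j(\text{broad})\le\Lambda.\tag{7}$$

*Step 3: one distribution for each depth.* For $1\le\ell\le h$, let $k=k_\ell=\lceil2^{\ell-w}\rceil$. Give each player $j\ge k$ a default location:

- The $2^\ell$ *leaders* $k,\dots,k+2^\ell-1$ are matched to the intervals of depth $\ell$ by a uniformly random bijection.
- The next $2^{\ell-1}$ players, the *backups*, are matched to the intervals of depth $\ell-1$ by a fixed bijection.
- All later players have default $[0,1)$.

There are enough players, since $k-1+\frac32\cdot2^\ell\le n$.

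Under $\sigma_\ell$, each player $j<k$ draws her location from $\tau_j$. Each $j\ge k$ becomes a *sampler* with probability $\lambda_j/(4\lambda_k)\le1/4$. A sampler draws from $\tau_j$, and any other player $j\ge k$ takes her default. All coins, draws and the bijection are independent. We have $\mathbb EN\ge\frac34(n-k+1)\ge K$.

*Step 4: the weighted regret at one depth.* Players $j<k$ contribute zero to $R(\sigma_\ell)$. Let $\Gamma_\ell\le\lambda_k$ be the average weight of the leaders. Call an interval *short* if its length is at most $2^{1-\ell}$, and put
$$T_\ell=\sum_{j\ge k}\lambda_j\,\mathbb E_{I\sim\tau_j}\big[\,|I|\,\mathbf 1[I\text{ short}]\,\big].$$
The expected total length of the samplers' short intervals is $T_\ell/(4\lambda_k)$.

The coin and draw of player $j$ are independent of $\mathbf s_{-j}$. Therefore
$$\sum_{j\ge k}\lambda_j\,\mathbb E\,\pi_j(\tau_j,\mathbf s_{-j})=4\lambda_k\,\mathbb E[\text{total payoff of the samplers}].$$
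A user who is sent to a sampler satisfies at least one of three conditions:

- He is misrouted.
- He lies in a short interval played by a sampler.
- The leader and the backup whose defaults contain him are both samplers.

Indeed, if the last two conditions fail, a non-sampler serves him at depth at least $\ell-1$ and is strictly cheaper than every sampler. The third condition has probability at most $\frac{\Gamma_\ell}{4\lambda_k}\cdot\frac14$. Hence
$$\sum_{j\ge k}\lambda_j\,\mathbb E\,\pi_j(\tau_j,\mathbf s_{-j})\le4\eta\lambda_k+T_\ell+\Gamma_\ell/4.\tag{8}$$

Next consider a leader who is not a sampler. She is the unique cheapest player for every user in her interval, except possibly users covered by an interval of length at most $2^{-\ell}$ played by a sampler or by a player $j<k$. Such intervals cover expected mass at most
$$\frac{T_\ell}{4\lambda_k}+(k-1)2^{-\ell}\le\frac{T_\ell}{4\lambda_k}+2^{-w}.$$
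Her default is uniform and independent of them, and she is a sampler with probability at most $1/4$. So each leader is the unique cheapest player for expected mass at least
$$2^{-\ell}\Big(\frac34-2^{-w}-\frac{T_\ell}{4\lambda_k}\Big).$$
Misrouting takes total mass at most $\eta$ from the leaders, whose weights are at most $\lambda_k$. Using $\Gamma_\ell\le\lambda_k$, we obtain
$$\sum_{j\ge k}\lambda_j\,\mathbb E\,\pi_j(\mathbf s)\ge\big(\tfrac34-2^{-w}\big)\Gamma_\ell-T_\ell/4-\eta\lambda_k.\tag{9}$$

Let $T'_\ell$ be the contribution of broad intervals to $T_\ell$. The leaders have the largest weights among players $j\ge k$. Niches therefore contribute at most $\frac1{8n}\sum_{j\ge k}\lambda_j\le\Gamma_\ell/8$ to $T_\ell$. Subtracting (9) from (8) gives
$$R(\sigma_\ell)\le\tfrac54T_\ell+5\eta\lambda_{k_\ell}-\big(\tfrac12-2^{-w}\big)\Gamma_\ell\le2T'_\ell+5\eta\lambda_{k_\ell}-\Gamma_\ell/4.\tag{10}$$

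*Step 5: summing over depths.* We multiply (10) by $2^\ell$ and bound the three resulting sums.

For a fixed interval $I$, the numbers $2^\ell|I|$ that are at most $2$ sum to at most $4$. By (7),
$$\sum_{\ell=1}^h2^\ell T'_\ell\le4\Lambda .$$
Since the weights are nonincreasing,
$$\sum_{\ell=1}^h2^\ell\lambda_{k_\ell}\le2^{w+1}\lambda_1+2^w\sum_{i=1}^{h-w}2^i\lambda_{2^i}\le2^{w+2}\Lambda .$$
Finally, a player $j\le K$ is a leader whenever $j<2^\ell\le2^wj$. This holds for exactly $w$ values of $\ell$, all in $\{1,\dots,h\}$. Thus
$$\sum_{\ell=1}^h2^\ell\Gamma_\ell\ge w\Lambda .$$
With $w=36$ and $\eta=2^{-41}$, these bounds give
$$\sum_{\ell=1}^h2^\ell R(\sigma_\ell)\le\Big(8+\frac58-9\Big)\Lambda<0 .$$
Some $\sigma_\ell$ therefore has $R(\sigma_\ell)<0$, as Step 2 requires. ∎

## F Proofs of the propositions

**Proof of Proposition 1.** Let $u=1/(n+2)$. There are user groups $U_1,\dots,U_n$ of mass $u$ each, and a group $U_0$ of mass $2u$. The locations are $x_0,\dots,x_n$. Location $x_i$ has cost zero for $U_i$, location $x_2$ has cost $1/3$ for $U_0$, and all other costs are one.

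The permutations of $(x_1,\dots,x_n)$ cost $2u/3$. Every other profile omits some $x_i$ with $i\ge1$ and costs at least $u$. So these permutations are exactly the optimal profiles.

Let $\eta$ be the intervention cost. At an optimal profile, any user outside $U_1$ loses at least $2/3$ if sent to $x_1$. The player at $x_1$ therefore earns at most $u+3\eta/2$.

If she moves to $x_0$, any user in $U_0$ loses at least $1/3$ unless he is sent to her. She then earns at least $2u-3\eta$. Equilibrium requires $2u-3\eta\le u+3\eta/2$, that is, $\eta\ge2u/9$. ∎

**Proof of Proposition 2.** Take $n$ groups of equal mass and $n$ locations. Each location has cost zero for its own group and one for the others, so $\mathrm{OPT}=0$.

A neutral mediator induces a finite symmetric game. Every such game has an equilibrium in which all players use the same mixed strategy $\tau$ (Nash 1951). By convexity, its expected social cost is at least
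$$\frac1n\sum_x(1-\tau(x))^n\ge(1-1/n)^n\ge\frac14 .\qquad∎$$

**Proof of Proposition 3.** At $\mathbf o$, route as NIME. Elsewhere apply the reservation for $B=[n]$ at $\mathbf o$. With probability $\varepsilon$, send the user instead to a uniformly random player outside $D$, or to a uniformly random player if $D=[n]$. By Lemma 1, the excess is at most $\Delta(\mathbf s_D\mid\mathbf o)+\varepsilon\le\mathrm{OPT}+\varepsilon$.

Let $\mathbf s\ne\mathbf o$. The members of $D$ together earn at most
$$(1-\varepsilon)\sum_{j\in D}\nu_j(\mathbf o)+\varepsilon\,\mathbf 1[D=[n]].$$
By moving to $o_j$, a player $j\in D$ earns $\nu_j(\mathbf o)$ if $|D|=1$, and at least $(1-\varepsilon)\nu_j(\mathbf o)+\varepsilon/(n-|D|+1)$ otherwise. Since $n\ge2$ and $\nu_j(\mathbf o)>0$, in every case
$$\sum_j\big(\pi_j(o_j,\mathbf s_{-j})-\pi_j(\mathbf s)\big)>0 .$$
The case $|D|=1$ shows that $\mathbf o$ is an equilibrium. In any CCE this sum has nonpositive expectation, and it vanishes at $\mathbf o$. Hence $\mathbf s=\mathbf o$ almost surely. ∎
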